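# Superlinear Convergence of a Reduced Space BFGS Barrier Algorithm Without an Update Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract**

The reduced space barrier algorithm of Wächter and Biegler skips its BFGS update unless the ratio of range space step to null space step is below a summable tolerance. We ask what happens when this criterion is deleted. The barrier parameter is fixed, the reduced Hessian of the Lagrangian is assumed positive definite at the solution, and the secant vector is corrected for bounded basic variables. Suppose the update is protected only by a curvature safeguard with a sufficiently large fixed constant. Then the algorithm is locally R-linearly convergent for any positive definite initial matrix and a large enough initial penalty parameter. If a second order correction is used, or unit steps are eventually accepted, the error is at most $(C\ln k/k)^{k/2}$, and with one degree of freedom the convergence is 3-step Q-quadratic. A polynomial example shows that 2-step Q-superlinear convergence can be lost on an open set of starting points. On the same example, convergence can be arbitrarily slow if the safeguard is removed as well.

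## 1 Introduction

We consider the barrier problem

$$\min\ \varphi(x):=f(x)-\mu\sum_{i\in\mathcal I}\ln x^{(i)}\qquad\text{s.t.}\quad c(x)=0 \tag{1.1}$$

for fixed $\mu>0$, where $f:\mathbb R^n\to\mathbb R$, $c:\mathbb R^n\to\mathbb R^m$, $m<n$, and $\mathcal I\subseteq\{1,\dots,n\}$. The set $\mathcal I$ may be empty, so equality constrained optimization is included.

Wächter and Biegler [13] solve (1.1) by a reduced space quasi-Newton method. Its secant vector is a difference of reduced gradients along the whole step, and so it is disturbed by the range space part $p_Y$ of that step. Their BFGS version therefore updates only if

$$\|p_Y\|\le\gamma_k\|p_Z\|,\qquad \sum_k\gamma_k<\infty, \tag{1.2}$$

where $p_Z$ is the null space part. The sequence $\{\gamma_k\}$ must be chosen before the run. Their SR1 version, which they do not analyze, has no such test. This suggests a question: *does BFGS need it?*

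We show that for R-superlinear convergence it does not, provided that the curvature test $s_k^Ty_k>0$ is strengthened to

$$\|s_k\|^2+\|y_k\|^2\le\Gamma\,s_k^Ty_k \tag{1.3}$$

with a sufficiently large constant $\Gamma$. This test admits secant pairs with relative errors of order one, and such pairs can occur infinitely often. However, whenever a pair can be seriously wrong, the line search accepts the unit step and the distance of the merit function from its optimal value is raised to a power larger than one. Only $O(\ln\ln(1/\epsilon))$ such iterations can occur before accuracy $\epsilon$ is reached, and BFGS absorbs their effect.

Section 2 states the algorithm and reviews earlier work, and Section 3 examines a single iteration near a solution with positive definite reduced Hessian. Local and R-linear convergence are proved in Section 4. The superlinear rates, which need a second order correction or eventual unit steps, follow in Section 5. Section 6 shows by example what is lost without (1.2), and that (1.3) cannot simply be dropped too.

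Throughout, $\|\cdot\|$ is the Euclidean or the spectral norm, and $a\asymp b$ means that $a=O(b)$ and $b=O(a)$.

## 2 The Algorithm

### 2.1 The Search Directions

The iterates are $z=(x,v^I)$ with $x^I,v^I>0$. The superscript $I$ selects the components in $\mathcal I$, and $v^{(i)}=0$ for $i\notin\mathcal I$. Let $A=\nabla c$, let $Z(x)$ be a null space basis of $A(x)^T$, and let $Y(x)$ complete it to a basis of $\mathbb R^n$. Let $\Sigma$ be diagonal with entries $v^{(i)}/x^{(i)}$ for $i\in\mathcal I$ and zero otherwise. Define the residuals

$$r_k:=Z_k^T\nabla\varphi(x_k),\qquad c_k:=c(x_k),\qquad u_k:=\big(x_k^{(i)}v_k^{(i)}-\mu\big)_{i\in\mathcal I}.$$

Given a positive definite matrix $B_k$, the direction $d_k=(d_k^x,d_k^v)$ of [13] is

$$\begin{aligned}
p_Y&=-(A_k^TY_k)^{-1}c_k, & w_k&=Z_k^T\Sigma_kY_kp_Y,\\
H_k&=B_k+Z_k^T\Sigma_kZ_k, & p_Z&=-H_k^{-1}(r_k+w_k),\\
d_k^x&=Y_kp_Y+Z_kp_Z, & X_k^Id_k^v+V_k^I(d_k^x)^I&=-u_k .
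\end{aligned}\tag{2.1}$$

Here $X^I$ and $V^I$ are the diagonal matrices formed from $x^I$ and $v^I$.

### 2.2 The Merit Function

The merit function, whose primal–dual term $\mathcal V$ comes from [1], is

$$\phi_\nu(z)=\varphi(x)+\mathcal V(z)+\nu\|c(x)\|,\qquad \mathcal V(z)=\sum_{i\in\mathcal I}\big(x^{(i)}v^{(i)}-\mu\ln(x^{(i)}v^{(i)})\big).$$

It equals $+\infty$ unless $x^I,v^I>0$. With $\pi_k:=\nabla\varphi(x_k)^TY_kp_Y-\min\{0,w_k^Tp_Z\}$, the penalty parameter is

$$\nu_k=\begin{cases}\nu_{k-1}&\text{if }\nu_{k-1}\|c_k\|\ge\pi_k+\rho\|c_k\|,\\ \pi_k/\|c_k\|+2\rho&\text{otherwise.}\end{cases}\tag{2.2}$$

Every change increases $\nu_k$ by more than $\rho$, so a bounded sequence $\{\nu_k\}$ is eventually constant. By (2.1) and (2.2), the directional derivative of $\phi_{\nu_k}$ along $d_k$ is

$$D_k=D_k^x-\sum_{i\in\mathcal I}\frac{(u_k^{(i)})^2}{x_k^{(i)}v_k^{(i)}},\qquad D_k^x:=\nabla\varphi(x_k)^Td_k^x-\nu_k\|c_k\|\le-p_Z^TH_kp_Z-\rho\|c_k\|. \tag{2.3}$$

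### 2.3 The Quasi-Newton Update

The matrix $B_k$ approximates the reduced Hessian of $\mathcal L=f+\lambda^Tc-v^Tx$. With $\alpha_k$ the step size, we use

$$s_k=\alpha_kp_Z,\qquad y_k=Z_{k+1}^T\big(\nabla f(x_{k+1})-v_{k+1}\big)-Z_k^T\big(\nabla f(x_k)-v_{k+1}\big). \tag{2.4}$$

In [13] the terms with $v_{k+1}$ are absent. For the coordinate basis used there, this makes no difference if the constraints are linear or no basic variable is bounded. In general the terms are needed. For example, minimize $\frac12t^2+\xi$ subject to $\xi-1-t^2=0$ and $\xi\ge0$, with $\xi$ basic. The vector of [13] is then $3s_k$, while the reduced Hessian at the solution of the barrier problem is $3-2\mu$. We claim no originality for this repair; as far as we recall, a vector of the form (2.4) appears in [12].

The disturbance of $y_k$ by $p_Y$ has been handled in two main ways. Coleman and Conn [5] and Byrd and Nocedal [4] avoid it by an additional gradient evaluation in every iteration. Nocedal and Overton [9] introduced a criterion of the form (1.2) and proved local 2-step Q-superlinear convergence. Related criteria are used by Gilbert [6] and by Biegler, Nocedal and Schmid [2]. Xie and Byrd [14] proved global and R-linear convergence for a less restrictive criterion, which still involves the range space step. We know of no superlinear convergence result for the plain full step secant vector without a criterion of this kind.

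Several of our tools come from elsewhere. The test (1.3) enforces the two curvature bounds that [13] assumes in its global analysis, and it resembles the cautious update of Li and Fukushima [7]. The trace–determinant function and the argument with "good iterates" are due to Byrd and Nocedal [3, 4]. Turning a bound on such a function into an explicit rate by the inequality of the means follows Rodomanov and Nesterov [11]. The idea that steps with a large normal component are offset by fast convergence goes back to Powell [10]. He proved R-superlinear convergence of a full space method with damped updates, assuming bounds on the quasi-Newton matrices. No such bounds are assumed here.

### 2.4 Description of the Algorithm

*Given:* $z_0$, a symmetric positive definite $B_0$, constants $\nu_{-1},\rho>0$, $0<\tau<\bar\tau<1$, $\eta\in(0,\frac12)$, and $\Gamma,\gamma\in(0,\infty]$. For $k=0,1,\dots$:

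1. Compute $d_k$ from (2.1) and $\nu_k$ from (2.2).

2. Line search. Set $\alpha_k=1$. A trial point $z^+$ is accepted as $z_{k+1}$ if
$$\phi_{\nu_k}(z^+)\le\phi_{\nu_k}(z_k)+\eta\alpha_kD_k. \tag{2.5}$$
   (a) Try $z^+=z_k+d_k$.

   (b) (Optional second order correction, cf. [8].) Try $z^+=z_k+d_k+(\hat d_k,0)$, where $\hat d_k=-Y_k(A_k^TY_k)^{-1}c(x_k+d_k^x)$.

   (c) Replace $\alpha_k$ by a value in $[\tau\alpha_k,\bar\tau\alpha_k]$ and try $z^+=z_k+\alpha_kd_k$. Repeat until a point is accepted.

3. If $s_k\ne0$, (1.3) holds, and $\|p_Y\|\le\gamma\|p_Z\|$, set
$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}.$$
   Otherwise set $B_{k+1}=B_k$.

The case of main interest is $\gamma=\infty$, in which there is no update criterion. We allow a finite constant $\gamma$ because the proofs are the same. For $\Gamma=\infty$, the test (1.3) is read as $s_k^Ty_k>0$. We disregard runs that reach a solution in finitely many steps.

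## 3 Local Analysis of One Iteration

**Assumption 3.1** *The point $x_*$, with $x_*^I>0$, is a KKT point of (1.1) with multiplier $\lambda_*$. We put $v_*^{(i)}=\mu/x_*^{(i)}$ for $i\in\mathcal I$ and $z_*=(x_*,v_*^I)$.*

I. *The functions $f$ and $c$ have Lipschitz continuous second derivatives near $x_*$, and $A(x_*)$ has full column rank.*

II. *$Y(x)$ and $Z(x)$ are Lipschitz continuous near $x_*$, and $[Y_*\ Z_*]$ is nonsingular.*

III. *$G_*:=Z_*^T\nabla_{xx}^2\mathcal L(x_*,\lambda_*)Z_*$ is positive definite.*

IV. $\|G_*+G_*^{-1}\|<\Gamma<\infty$.

Conditions I–III correspond to the local assumptions of [13]. Condition IV says that exact secant pairs pass (1.3) strictly. Assumption 3.1 is in force in Sections 3–5.

Fix $\nu>0$ and define

$$\Lambda:=\varphi+\lambda_*^Tc,\qquad W_*:=\nabla^2\Lambda(x_*),\qquad H_*:=Z_*^TW_*Z_*=G_*+Z_*^T\Sigma_*Z_*,$$

and $g(c):=\nu\|c\|-\lambda_*^Tc$. Then $\nabla\Lambda(x_*)=0$ and $\phi_\nu=\Lambda+\mathcal V+g(c)$. Progress is measured by

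$$\varepsilon_k:=\|z_k-z_*\|,\qquad\sigma_k:=\max\{\varepsilon_k,\varepsilon_{k+1}\},\qquad E_k:=\phi_\nu(z_k)-\phi_\nu(z_*).$$

Let $\mathcal N$ be a ball around $z_*$, whose radius we will reduce finitely many times. This radius and the constants in $O(\cdot)$ in this section depend on the problem, the parameters and $\nu$. They do not depend on $k$ or $B_k$.

For $z_k\in\mathcal N$ we have $\|p_Y\|+\|w_k\|=O(\|c_k\|)$, $\|d_k^v\|=O(\|u_k\|+\|d_k^x\|)$ and $\|u_k\|=O(\|d_k\|)$. Moreover,

$$\nabla\varphi(x_k)^TY_kp_Y=\lambda_*^Tc_k+\nabla\Lambda(x_k)^TY_kp_Y=\lambda_*^Tc_k+O(\varepsilon_k\|c_k\|). \tag{3.1}$$

If $\nu_k=\nu$ and $\mathcal N$ is small, (2.2) and (3.1) give

$$g(c_k)\ge\tfrac\rho2\|c_k\|. \tag{3.2}$$

We call iteration $k$ **local** if $z_k,z_{k+1}\in\mathcal N$, $\nu_k=\nu$, and (3.2) holds at both $k$ and $k+1$.

### 3.1 The Merit Function and the Step

**Lemma 3.1** *If $z_k\in\mathcal N$ and (3.2) holds, then*

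$$\varepsilon_k\asymp\|r_k\|+\|u_k\|+\|c_k\|,\qquad E_k\asymp\|r_k\|^2+\|u_k\|^2+\|c_k\|.$$

*In particular, a local iteration has $E_{k+1}\le E_k$ and $\sigma_k^2+\|c_k\|=O(E_k)$.*

**Proof:** Write $x_k-x_*=Z_*a+Y_*b$. Since $r_k=Z_k^T\nabla\Lambda(x_k)$,

$$c_k=A_*^TY_*b+O(\varepsilon_k^2),\qquad r_k=H_*a+Z_*^TW_*Y_*b+O(\varepsilon_k^2).$$

The matrices $A_*^TY_*$ and $H_*$ are nonsingular, and so is the derivative of $u$ with respect to $v^I$. This proves the first relation. It also shows that $b$ and $a-H_*^{-1}r_k$ are $O(\|c_k\|+\varepsilon_k^2)$. Expanding $\Lambda$ at $x_*$, and $t-\mu\ln t$ at $t=\mu$, we find

$$E_k=\tfrac12r_k^TH_*^{-1}r_k+\frac{\|u_k\|^2}{2\mu}+g(c_k)+O(\varepsilon_k\|c_k\|+\varepsilon_k^3).$$

The second relation follows from (3.2) and the first one. The last claim uses (2.5). □

**Lemma 3.2** *In a local iteration,*

$$y_k=G_*s_k+O(\alpha_k\|c_k\|+\sigma_k\|s_k\|). \tag{3.3}$$

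*If in addition $\alpha_k=1$, with or without correction, then*

$$\begin{gathered}r_{k+1}=(H_*-H_k)p_Z+O(\|c_k\|+\sigma_k\|p_Z\|),\\ c_{k+1}=O(\|d_k^x\|^2),\qquad u_{k+1}=O(\|d_k^x\|\,\|d_k\|).\end{gathered}\tag{3.4}$$

**Proof:** Let $\Delta x=x_{k+1}-x_k$. Its $Z_k$-component is $s_k$, whether or not the correction is used. Hence $\|s_k\|=O(\sigma_k)$ and $\alpha_k\|d_k^x\|=O(\sigma_k)$. An accepted correction is therefore $O(\|d_k^x\|^2)$, and in all cases

$$\Delta x=Z_*s_k+O(\alpha_k\|c_k\|+\sigma_k\|s_k\|).$$

Put $l_j=\nabla f(x_j)+A_j\lambda_*-v_{k+1}$ for $j=k,k+1$. Since $Z_j^TA_j=0$ and $l_{k+1}=O(\varepsilon_{k+1})$,

$$y_k=Z_k^T(l_{k+1}-l_k)+(Z_{k+1}-Z_k)^Tl_{k+1}=Z_*^T\nabla^2_{xx}\mathcal L(x_*,\lambda_*)\Delta x+O(\sigma_k\|\Delta x\|).$$

This gives (3.3). In the same way, $r_{k+1}-r_k=Z_*^TW_*\Delta x+O(\sigma_k\|\Delta x\|)$. Together with $r_k=-H_kp_Z-w_k$, this is the first part of (3.4). The other two parts hold because $d_k$ solves the linearizations of $c=0$ and $u=0$. □

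The next lemma holds no matter how poor $B_k$ is.

**Lemma 3.3** *There is $\bar d>0$ with the following property. If $k$ is local, $\|d_k\|\le\bar d$, and $z_k+d_k$ is rejected, then*

$$\|c_k\|+\|u_k\|^2=O(\|d_k^x\|^2).$$

**Proof:** At the trial points of steps 2(a) and 2(b), the residual $u$ is $O(\|d_k\|^2)$. So for both points,

$$\mathcal V(z^+)-\mathcal V(z_k)-\eta\nabla\mathcal V(z_k)^Td_k=-\big(\tfrac12-\eta\big)\frac{\|u_k\|^2}{\mu}+O(\|d_k\|^3). \tag{3.5}$$

Along $d_k$, the function $\varphi+\nu\|c\|$ changes by $D_k^x+O(\|d_k^x\|^2)$. By (2.3), rejection implies

$$(1-\eta)\rho\|c_k\|+\big(\tfrac12-\eta\big)\frac{\|u_k\|^2}{\mu}\le O(\|d_k^x\|^2)+O(\|d_k\|^3).$$

Since $\|d_k\|^3=O(\bar d)(\|d_k^x\|^2+\|u_k\|^2)$, the claim follows for small $\bar d$. □

### 3.2 The BFGS Matrices

Following [3], let $\tilde B_k=G_*^{-1/2}B_kG_*^{-1/2}$, $\tilde s_k=G_*^{1/2}s_k$, $\tilde y_k=G_*^{-1/2}y_k$, and

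$$\psi_k:=\operatorname{tr}\tilde B_k-\ln\det\tilde B_k\ge1 .$$

Every eigenvalue $l$ of $\tilde B_k$ satisfies $l-\ln l\le\psi_k$. Hence

$$\|B_k\|=O(\psi_k),\qquad\|B_k^{-1}\|=O(\exp\psi_k),\qquad\|d_k\|=O(\varepsilon_k\exp\psi_k)\ \text{ for } z_k\in\mathcal N. \tag{3.6}$$

For $s^Ty>0$ define

$$\omega(s,y):=\frac{\|y\|^2}{s^Ty}-1-\ln\frac{s^Ty}{\|s\|^2}.$$

If $\|s\|=1$ and $y=as+y_\perp$ with $y_\perp\perp s$, then $\omega=(a-1-\ln a)+\|y_\perp\|^2/a$. Thus $\omega\ge0$. On each sublevel set of $\omega$, the quantities $a$, $1/a$ and $\|y\|$ are bounded and $\omega\asymp\|y-s\|^2$.

When $p_Z\neq0$, put $\delta_k:=\omega(\tilde s_k,\tilde B_k\tilde s_k)$. A BFGS update changes the trace by $\|\tilde y_k\|^2/\tilde s_k^T\tilde y_k-\|\tilde B_k\tilde s_k\|^2/\tilde s_k^T\tilde B_k\tilde s_k$. It multiplies the determinant by $\tilde s_k^T\tilde y_k/\tilde s_k^T\tilde B_k\tilde s_k$. Therefore

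$$\psi_{k+1}=\psi_k-\delta_k+\chi_k,\qquad\chi_k:=\omega(\tilde s_k,\tilde y_k). \tag{3.7}$$

By (1.3), every update has $\chi_k\le\bar\chi:=\Gamma\|G_*^{-1}\|+\ln(\Gamma\|G_*\|)$.

**Lemma 3.4** *There is $\ell>0$ such that every local iteration with $p_Z\ne0$ and $\delta_k\le2\bar\chi$ satisfies*

$$\|d_k\|=O(\varepsilon_k),\qquad\|(H_k-H_*)p_Z\|=O(\sqrt{\delta_k}+\varepsilon_k)\|p_Z\|,\qquad E_{k+1}\le\exp(-\ell)E_k.$$

**Proof:** The properties of $\omega$ give $p_Z^TB_kp_Z\asymp\|p_Z\|^2$ and $\|(B_k-G_*)p_Z\|=O(\sqrt{\delta_k})\|p_Z\|$. Since $H_k-H_*=B_k-G_*+O(\varepsilon_k)$, the second claim follows.

We also obtain $p_Z^TH_kp_Z\asymp\|p_Z\|^2$ and $\|r_k+w_k\|\asymp\|p_Z\|$. Lemma 3.1 and (2.3) now give the first claim, as well as $E_k+\|d_k\|^2=O(-D_k)$. For $\alpha\in[0,1]$,

$$\phi_\nu(z_k+\alpha d_k)\le\phi_\nu(z_k)+\alpha D_k+O(\alpha^2\|d_k\|^2).$$

So all step sizes below a positive constant satisfy (2.5), and $\alpha_k$ is bounded away from zero. Then (2.5) reduces $E_k$ by a fixed fraction. □

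### 3.3 Tangential and Transversal Iterations

We call iteration $k$ **tangential** if $\|c_k\|<\|p_Z\|^{3/2}$, and **transversal** otherwise. The algorithm itself makes no use of this distinction.

**Lemma 3.5** *Let iteration $k$ be local.*

(i) *If it is tangential, then $\|c_k\|=O(E_k^{1/3})\|p_Z\|$, the update is performed, and $\chi_k=O(E_k^{2/3})$.*

(ii) *If it is transversal, then $z_{k+1}=z_k+d_k$ and $E_{k+1}=O(\psi_k^2E_k^{4/3})$.*

**Proof:** (i) We have $\|c_k\|\le\|c_k\|^{1/3}\|p_Z\|$ and $\|c_k\|=O(E_k)$. By (3.3), $y_k=G_*s_k+O(E_k^{1/3})\|s_k\|$, and likewise $\|p_Y\|=O(E_k^{1/3})\|p_Z\|$. Since $I+G_*^2\preceq\|G_*+G_*^{-1}\|\,G_*$, Assumption 3.1 IV shows that the tests in step 3 are passed if $\mathcal N$ is small. The bound on $\chi_k$ follows from the properties of $\omega$.

(ii) Here $\|d_k^x\|=O(\|c_k\|^{2/3})$, so $\|d_k\|\le\bar d$ if $\mathcal N$ is small. If $z_k+d_k$ were rejected, Lemma 3.3 would give $\|c_k\|+\|u_k\|^2=O(\|c_k\|^{4/3})$. This forces $c_k$, $u_k$, $p_Z$ and $r_k$ to vanish, so that $z_k=z_*$, a case we have excluded.

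Hence the step is accepted. By (3.4) and (3.6),

$$r_{k+1}=O(\psi_k\|c_k\|^{2/3}),\qquad u_{k+1}=O(\|c_k\|^{2/3}),\qquad c_{k+1}=O(\|c_k\|^{4/3}).$$

Lemma 3.1 completes the proof. □

## 4 Local and R-Linear Convergence

Define

$$L_k:=-\ln E_k,\qquad\beta:=\frac{\ell}{2\bar\chi},\qquad M_k:=L_k-\beta\psi_k.$$

We may assume that $L_k$ is as large as we wish in local iterations, by reducing $\mathcal N$. The quantity $M_k$ weighs the accuracy of the iterate against the error in the matrix.

**Lemma 4.1** *In every local iteration $M_{k+1}\ge M_k$. If the update is performed, then $M_{k+1}\ge M_k+\ell/2$.*

**Proof:** We always have $L_{k+1}\ge L_k$, which settles the case of a skipped update. Suppose the update is performed. If $\delta_k\le2\bar\chi$, then by Lemma 3.4 and (3.7) the increase of $M_k$ is at least $\ell-\beta\bar\chi=\ell/2$. Otherwise it is at least $\beta(\delta_k-\chi_k)\ge\beta\bar\chi=\ell/2$. □

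**Lemma 4.2** *Suppose that iterations $k_0,\dots,k-1$ are local and that $\beta\psi_{k_0}\le2L_{k_0}$. Let $T_k$ be the number of transversal iterations among them. Then*

$$L_k\ge\frac\ell6(k-k_0),\qquad T_k\le\frac{\ln(L_k/L_{k_0})}{\ln(5/4)}, \tag{4.1}$$

$$\psi_k+\sum_{\substack{k_0\le j<k\\ j\text{ tangential}}}\delta_j\le\psi_{k_0}+\bar\chi\,T_k+O(1). \tag{4.2}$$

**Proof:** For $k_0\le j\le k$, Lemma 4.1 gives $M_j\ge M_{k_0}\ge-L_{k_0}\ge-L_j$, that is, $\beta\psi_j\le2L_j$. If $j<k$ is transversal, Lemma 3.5(ii) therefore yields

$$L_{j+1}\ge\tfrac43L_j-2\ln L_j-O(1)\ge\tfrac54L_j .$$

This proves the bound on $T_k$.

An iteration without update is transversal by Lemma 3.5(i), so it increases $M_j$ by at least $L_j/4\ge\ell/2$. With Lemma 4.1, every iteration increases $M_j$ by at least $\ell/2$. Hence

$$3L_j\ge M_j+2L_{k_0}\ge\frac\ell2(j-k_0),$$

which completes (4.1). In particular $\sum_jE_j^{2/3}=O(1)$. Now sum (3.7) over the updates. For tangential iterations use Lemma 3.5(i), and for the others use $\chi_j-\delta_j\le\bar\chi$. This gives (4.2). □

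**Theorem 4.1** *Let Assumption 3.1 hold, let $B_0$ be any symmetric positive definite matrix, and let $\nu_{-1}\ge\|\lambda_*\|+2\rho$. If $z_0$ is sufficiently close to $z_*$ (depending on $B_0$ and $\nu_{-1}$), then $\nu_k=\nu_{-1}$ for all $k$ and $z_k\to z_*$.*

**Proof:** Take $\nu=\nu_{-1}$, so that (3.2) holds at every point. For $z_0$ close to $z_*$ we have $\beta\psi_0\le2L_0$. Suppose that iterations $0,\dots,k-1$ are local, and put $a=\bar\chi/\ln(5/4)$. Lemma 4.2 gives $\exp\psi_k=O(L_k^a\exp\psi_0)$. By (3.6) and Lemma 3.1,

$$\varepsilon_k+\|d_k\|=O\Big(\exp(\psi_0)\sup_{L\ge L_0}L^a\exp(-L/2)\Big).$$

The right-hand side does not depend on $k$ and tends to zero as $z_0\to z_*$. So for $z_0$ close enough, all trial points of iteration $k$ lie in $\mathcal N$. Furthermore, by (3.1),

$$\pi_k\le\big(\|\lambda_*\|+O(\varepsilon_k+\|d_k\|)\big)\|c_k\|\le(\nu-\rho)\|c_k\|,$$

so $\nu_k=\nu$. Thus iteration $k$ is local. By induction all iterations are local, and (4.1) gives convergence. □

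The remaining results apply to every convergent run with bounded penalty parameters, wherever it was started. We take $\nu$ to be the final value of $\nu_k$. From now on, constants may depend on the run.

**Theorem 4.2** *Let Assumption 3.1 hold, let $z_k\to z_*$, and let $\{\nu_k\}$ be bounded. Then the convergence is at least R-linear. Moreover, for some $k_0$ and all $k\ge k_0$,*

$$T_k+\psi_k+\sum_{\substack{k_0\le j<k\\ j\text{ tangential}}}\delta_j=O\big(\ln\ln(1/E_k)\big). \tag{4.3}$$

**Proof:** All sufficiently late iterations are local. By Lemma 4.1, $\beta\psi_k\le L_k+O(1)$. Since $L_k\to\infty$, the hypothesis of Lemma 4.2 holds for some $k_0$. Now use (4.1), (4.2) and $\varepsilon_k^2=O(E_k)$. □

Theorem 4.2 makes no assumption about the step sizes.

## 5 Superlinear Convergence

For superlinear rates we must exclude the Maratos effect. The second alternative below is the hypothesis made in [13].

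**Assumption 5.1** *Either step 2(b) is part of the algorithm, or $\alpha_k=1$ for all large $k$.*

**Lemma 5.1** *Under the hypotheses of Theorem 4.2 and Assumption 5.1, there is $\delta_0\in(0,2\bar\chi]$ such that $\alpha_k=1$ for all large $k$ with $p_Z\neq0$ and $\delta_k\le\delta_0$.*

**Proof:** Only the first alternative needs an argument. By Lemma 3.4, $\|d_k\|=O(\varepsilon_k)$. Suppose that $z_k+d_k$ is rejected. Then Lemma 3.3 gives $\|d_k\|=O(\|p_Z\|)$ and $\|c_k\|=O(\|p_Z\|^2)$. The corrected point $x^+=x_k+d_k^x+\hat d_k$ satisfies $\hat d_k=O(\|p_Z\|^2)$ and $c(x^+)=O(\|p_Z\|^3)$. Up to terms of order $\varepsilon_k\|p_Z\|^2$,

$$\Lambda(x^+)-\Lambda(x_k)=-p_Z^TH_kp_Z+\tfrac12p_Z^TH_*p_Z,\qquad D_k^x=-p_Z^TH_kp_Z-g(c_k).$$

Combining this with (3.5), $g(c_k)\ge0$ and Lemma 3.4, we get

$$\phi_\nu(z^+)-\phi_\nu(z_k)-\eta D_k\le-\big(\tfrac12-\eta\big)p_Z^TH_*p_Z+O(\sqrt{\delta_k}+\varepsilon_k)\|p_Z\|^2 .$$

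The right-hand side is negative for small $\delta_0$ and large $k$. □

**Theorem 5.1** *Let Assumptions 3.1 and 5.1 hold, let $z_k\to z_*$, and let $\{\nu_k\}$ be bounded. Then there is a constant $C$ such that*

$$\|z_k-z_*\|\le\Big(\frac{C\ln k}{k}\Big)^{k/2}\qquad\text{for all large }k .$$

*In particular, the convergence is R-superlinear.*

**Proof:** Increase $k_0$ so that Lemma 5.1 applies from $k_0$ on. Call $j\ge k_0$ *regular* if it is tangential and $\delta_j\le\delta_0$. A regular iteration has $\alpha_j=1$. By (3.4) and Lemmas 3.1, 3.4 and 3.5(i), it satisfies

$$\varepsilon_{j+1}^2\le C_1\big(\delta_j+E_j^{2/3}\big)\,\varepsilon_j^2. \tag{5.1}$$

Every iteration $j\ge k_0$ satisfies, by (3.6),

$$\varepsilon_{j+1}\le C_1\exp(\psi_j)\,\varepsilon_j. \tag{5.2}$$

Fix a large $k$. If $L_k\ge k\ln k$, then $\varepsilon_k=O(E_k^{1/2})=O(k^{-k/2})$ and we are done. Otherwise $\ln L_j=O(\ln k)$ for all $k_0\le j\le k$, and (4.3) has three consequences:

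- only $O(\ln k)$ of the iterations $k_0\le j<k$ are not regular;
- $\psi_j=O(\ln k)$ for all these $j$;
- the sum of $\delta_j+E_j^{2/3}$ over the regular ones is $O(\ln k)$.

Let $k'=k-O(\ln k)$ be the number of regular iterations. Multiply the inequalities (5.1) for these and (5.2) for the rest, and apply the inequality of the arithmetic and geometric means. This gives

$$\varepsilon_k\le\exp\big(O(\ln^2k)\big)\Big(\frac{C_2\ln k}{k'}\Big)^{k'/2}.$$

Replacing $k'$ by $k$ costs another factor $\exp(O(\ln^2k))$. Both factors are absorbed by enlarging $C_2$. □

Apart from the logarithm, this bound has the same form in $k$ as the bounds of [11] for unconstrained BFGS. With one degree of freedom we can give a sharp rate.

**Theorem 5.2** *Under the hypotheses of Theorem 5.1, suppose that $n-m=1$. Then $\varepsilon_{k+3}=O(\varepsilon_k^2)$. In particular, the R-order is at least $2^{1/3}$.*

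**Proof:** An update sets $B_{k+1}=y_k/s_k\in[1/\Gamma,\Gamma]$. So $H_k$ and $H_k^{-1}$ are bounded, $\|d_k\|=O(\varepsilon_k)$ and $\varepsilon_{k+1}=O(\varepsilon_k)$. We also have $c_{k+1}=O(\varepsilon_k^2)$ for all large $k$. This follows from (3.4) if $z_k+d_k$ is accepted, and from Lemma 3.3 if it is not.

Fix a large $k$ and write $\varepsilon=\varepsilon_k$. Then $c_{k+1}$, $c_{k+2}$ and $c_{k+3}$ are $O(\varepsilon^2)$. Let $p$ and $p'$ be the null space steps of iterations $k+1$ and $k+2$, and let $K$ be a large constant.

*Case a): $|p|\le K\varepsilon^2$.* Then $r_{k+1}$ and $d_{k+1}^x$ are $O(\varepsilon^2)$. If $z_{k+1}+d_{k+1}$ is accepted, then $r_{k+2}$ and $u_{k+2}$ are $O(\varepsilon^2)$ by (3.4). If it is rejected, then $u_{k+1}=O(\varepsilon^2)$ by Lemma 3.3. In both cases $\varepsilon_{k+2}=O(\varepsilon^2)$, and so $\varepsilon_{k+3}=O(\varepsilon^2)$.

*Case b): $|p|>K\varepsilon^2$.* In iteration $k+1$ we have $\|p_Y\|/|p|=O(1/K)$, and by (3.3),

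$$y_{k+1}/s_{k+1}=G_*+O(\varepsilon+\varepsilon^2/|p|).$$

For large $K$ and $k$, the update is therefore performed and $B_{k+2}$ is as close to $G_*$ as we wish. Hence $\alpha_{k+2}=1$, by Lemma 5.1 if $p'\ne0$ and by Lemma 3.5(ii) if $p'=0$.

Since $r_{k+1}$ and $x_{k+2}-x_{k+1}$ are $O(|p|)$, so are $r_{k+2}$ and $p'$. Now (3.4) gives $u_{k+3}=O(\varepsilon^2)$ and

$$r_{k+3}=O(\varepsilon+\varepsilon^2/|p|)\,|p|+O(\varepsilon^2)=O(\varepsilon^2).$$

Lemma 3.1 completes the proof. □

## 6 Limits of the Results

Let $\eta\in(0,\frac12)$ and $\nu_{-1}=\nu>\rho$ be given, and choose $\kappa>0$ with $\nu\kappa<\frac12-\eta$. With $x=(t,\xi)$ and $\mathcal I=\emptyset$, consider

$$\min\ \tfrac12t^2-\tfrac53t^3+t\,q(x)\qquad\text{s.t.}\quad\kappa\,q(x)=0,\qquad q(x):=\xi+2\xi^2+t^2 . \tag{6.1}$$

We use the coordinate basis in which $\xi$ is basic, that is, $Y=(0,1)^T$ and $Z=(1,-2t/(1+4\xi))^T$. The point $x_*=0$ satisfies Assumption 3.1 I–III with $\lambda_*=0$ and $G_*=1$. The vector (2.4) is the same as that of [13].

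Near $x_*$ we can use $(t,q)$ as coordinates. The reduced gradient is $r=t-5t^2+q$, and a unit step is

$$s=-\frac rB,\qquad t_+=t+s,\qquad q_+=s^2+2\Big(\frac{q+2ts}{1+4\xi}\Big)^2 . \tag{6.2}$$

If the update is performed, then

$$B_+=\frac{r_+-r}{s}=1-5(t+t_+)+\frac{q_+-q}{s},\qquad r_+=(B_+-B)s. \tag{6.3}$$

**Lemma 6.1** *There are $\underline B\in(\frac12,1)$ and a neighborhood $\mathcal N_0$ of $x_*$ with the following property. If $x_k\in\mathcal N_0$, $B_k\ge\underline B$ and $\nu_{k-1}=\nu$, then $\nu_k=\nu$ and $x_k+d_k$ is accepted.*

**Proof:** We have $\pi_k=-tq$, so $\nu_k=\nu$ if $|t|\le\kappa(\nu-\rho)$. For $B\ge\frac12$ we have $\|d\|=O(\|x\|)$, and the step in $\xi$ is $O(|q|+|ts|)$. Since $f=\frac12t^2+t\xi+O(\|x\|^3)$, a Taylor expansion and (2.3) give

$$\phi_\nu(x+d)-\phi_\nu(x)-\eta D\le-(1-\eta)\big(Bs^2+\rho\kappa|q|\big)+\big(\tfrac12+\nu\kappa\big)s^2+O(\|x\|)\big(s^2+|q|\big).$$

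It suffices to choose $\underline B<1$ with $(1-\eta)\underline B>\frac12+\nu\kappa$. □

All steps below are covered by this lemma, so the second order correction is never tried.

### 6.1 Loss of the 2-Step Rate

**Theorem 6.1** *Apply the algorithm to (6.1) with $\Gamma>\frac52$ and $\gamma>1$; the value $\gamma=\infty$ is allowed. There is an open set of pairs $(x_0,B_0)$, with $(x_*,G_*)$ in its closure, from which all steps are unit steps, $x_k\to x_*$, and*

$$\lim_{j\to\infty}\frac{\|x_{3j+2}\|}{\|x_{3j}\|}=\frac12,\qquad\lim_{j\to\infty}\frac{\|x_{3j+3}\|}{\|x_{3j}\|^2}=\frac14 .$$

*Thus the convergence is not 2-step Q-superlinear, and its R-order is exactly $2^{1/3}$.*

**Proof:** For $q>0$ put $a=r/(Bq)$. For small $\delta>0$, consider the set of $(x,B)$ with $x$ near $x_*$ and

$$|a-1|<\delta,\qquad|B-1|<\delta^2,\qquad0<q<\delta^3. \tag{6.4}$$

Start in this set, let $a$ denote the initial ratio, and put $\epsilon=|B_0-1|+q_0$. We write $\doteq$ for equality up to a factor $1+O(\epsilon)$. We have $s_0=-aq_0$ and $t_0=q_0(a-1+O(\epsilon))$. Three applications of (6.2) and (6.3) give

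$$\begin{aligned}
&t_1\doteq-q_0, && q_1\doteq(a^2+2)q_0^2, && B_1\doteq1+1/a, && s_1\doteq\frac{aq_0}{1+a},\\
&t_2\doteq-\frac{q_0}{1+a}, && q_2\doteq s_1^2, && B_2=1+O(q_0), && s_2\doteq\frac{q_0}{1+a},\\
&t_3=O(q_0^2), && q_3\doteq s_2^2, && B_3=1+O(q_0).
\end{aligned}$$

All three updates are indeed performed. In the first, $|p_Y|/|s_0|$ is close to $1$ and $B_1+1/B_1$ is close to $\frac52$. In the other two, $|p_Y|/|s|=O(q_0)$ and $B_++1/B_+$ is close to $2$.

By (6.3),

$$r_3=(B_3-B_2)s_2=5(t_1-t_3)s_2+q_3-q_2-(q_2-q_1)\frac{s_2}{s_1}.$$

Dividing by $B_3q_3$, we find that the new value of the ratio is $\Omega(a)+O(\epsilon)$, where

$$\Omega(a)=-5(1+a)+1-a^2-a+\frac{(a^2+2)(1+a)^2}{a}.$$

One checks that $\Omega(1)=1$ and $\Omega'(1)=0$. So after three iterations,

$$|a-1|=O(\delta^2),\qquad|B-1|=O(\delta^3),\qquad0<q<q_0^2.$$

For small $\delta$, the set (6.4) is therefore mapped into itself. Along the iterates $x_{3j}$ we have $\epsilon\to0$, and hence $a\to1$. It follows that

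$$\frac{\|x_{3j}\|}{q_{3j}}\to1,\qquad\frac{\|x_{3j+1}\|}{q_{3j}}\to1,\qquad\frac{\|x_{3j+2}\|}{q_{3j}}\to\frac12,\qquad\frac{q_{3j+3}}{q_{3j}^2}\to\frac14,$$

which proves the claims. □

So Theorem 5.2 cannot be improved in the number of steps or in the R-order. Also, every third iteration is eventually transversal while $L_k\asymp2^{k/3}$, so the order of the bound on $T_k$ in (4.3) is attained.

Rescaling the basic variable multiplies $p_Y$ by any constant we like and leaves the iteration otherwise unchanged. Hence, for every constant tolerance $\gamma>0$, there is a problem on which the 2-step rate fails.

### 6.2 Necessity of a Safeguard

Now let $\Gamma=\gamma=\infty$, so that the update is performed whenever $s_k^Ty_k>0$. For scalars this is equivalent to the angle test $s_k^Ty_k>10^{-8}\|s_k\|\|y_k\|$ mentioned in [13].

**Theorem 6.2** *Apply the algorithm to (6.1) with $\Gamma=\gamma=\infty$ and $B_0=G_*$. Let $\{\Delta_k\}$ be any sequence tending to zero. Every neighborhood of $x_*$ contains a starting point from which all steps are unit steps, $x_k\to x_*$, and $\|x_k\|\ge\Delta_k$ for infinitely many $k$.*

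**Proof:** Fix a small constant $q_{\max}>0$. We take starting points on a curve $q=q_0\in(0,q_{\max}]$, parametrized by $\vartheta=t_0$. A compact interval of parameters is called a *window at iteration $k$* if, on this interval,

- the first $k$ steps are unit steps, and $(x_k,B_k)$ is continuous in $\vartheta$;
- $x_k\in\mathcal N_0$, $0<q_k\le q_{\max}$ and $\underline B\le B_k\le2$;
- $r_k$ takes both signs.

The interval $[-2q_0,0]$ is a window at iteration $0$. We show that a window at iteration $k$ contains, for every large $N$, a window at iteration $k+N+2$ on which the iteration stalls for $N$ steps. To simplify the notation, we count iterations from $k$. Constants in $O(\cdot)$ are absolute.

*Step 1: an update that makes $B$ very large.* Choose a zero $\vartheta_0$ of $r_0$ that is an endpoint of an open interval on which $r_0>0$. Let $\bar q=q_0(\vartheta_0)$ and $\zeta=r_0/B_0$. For large $N$, let $\vartheta_1$ be the point of that interval nearest to $\vartheta_0$ with $\zeta=\bar q^2/N$. Let $J$ be the interval between $\vartheta_0$ and $\vartheta_1$, with $\vartheta_0$ removed.

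On $J$ we have $0<\zeta\le\bar q^2/N$, and $|q_0-\bar q|\le\bar q^2$ if $N$ is large. Therefore

$$s_0=-\zeta,\qquad t_0=-\bar q+O(\bar q^2),\qquad q_1=O(\bar q^2),\qquad r_1-r_0=-\bar q+O(\bar q^2).$$

Both $s_0$ and $r_1-r_0$ are negative. So the update is performed, and $B_1=\bar q(1+O(\bar q))/\zeta$.

*Step 2: the stall.* Consider first the auxiliary iteration (6.2) in which $B$ stays equal to $B_1$ for $j=1,\dots,N$. It depends continuously on $\vartheta\in J$. By induction on $j$, the bound $0<s_j\le2\zeta$ keeps the total change in $t$ below $2N\zeta\le2\bar q^2$, and

$$t_j=-\bar q+O(\bar q^2),\qquad s_j=\zeta(1+O(\bar q)),\qquad0<q_{j+1}\le C_3(q_j^2+\zeta^2)=O(\bar q^2). \tag{6.5}$$

Put $R=q_N/\zeta$. As $\vartheta\to\vartheta_0$, the steps in $t$ tend to zero and $q_N$ tends to a positive limit by (6.2). So $R\to\infty$. On the other hand, (6.5) gives $q_{j+1}\le q_j/2+C_3\zeta^2$, whence $q_N\le2^{-N}+2C_3\zeta^2$. Thus $R(\vartheta_1)\to0$ as $N\to\infty$. For large $N$ there is therefore a compact interval $J'\subset J$ on which $R$ has the range $[2\bar q,8\bar q]$.

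On $J'$ we have $q_j\ge10\zeta$ for $1\le j<N$. Otherwise (6.5) would give $q_N=O(\zeta^2)$, contradicting $R\ge2\bar q$. For these $j$ it follows that $q_{j+1}\le q_j/2$ and

$$r_{j+1}-r_j=s_j(1+O(\bar q))+q_{j+1}-q_j<0<s_j .$$

So the algorithm skips these updates. On $J'$, its iterates up to $x_{N+1}$ are those of the auxiliary iteration.

*Step 3: the next window.* On $J'$ we have $q_{N+1}=O(\zeta^2)$. The update in iteration $N$ is performed, and by (6.3),

$$B_{N+1}=1+10\bar q-R+O(\bar q^2).$$

The next step is $s_{N+1}=\bar q+O(\bar q^2)$. Its update is performed too, and

$$t_{N+2}=O(\bar q^2),\qquad q_{N+2}=\bar q^2+O(\bar q^3),\qquad B_{N+2}=1+6\bar q+O(\bar q^2).$$

Consequently

$$r_{N+2}=(B_{N+2}-B_{N+1})s_{N+1}=(R-4\bar q)\bar q+O(\bar q^3),$$

which takes both signs on $J'$. All iterates of this cycle are $O(\bar q)$, and all matrices are at least $\underline B$. So Lemma 6.1 applies if $q_{\max}$ is small, and $J'$ is a window. By (6.5), $\|x_N\|\ge\bar q/2$ on $J'$.

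*Step 4: conclusion.* Return to the original numbering, and choose $N$ so large that also $\Delta_{k+N}\le\bar q/2$. Repeating the construction gives nested compact intervals, which have a common point. For this starting point, $\|x_k\|\ge\Delta_k$ at least once in each cycle. The value $\bar q$ is at least halved from one cycle to the next, so $x_k\to x_*$. Since $q_0$ may be arbitrarily small, the proof is complete. □

**Remark:** With $\Delta_k=1/(k+1)$, the convergence in Theorem 6.2 is not even R-linear. With the safeguard (1.3) and any finite $\Gamma>2$, every run on the same problem that converges to $x_*$ with unit steps and bounded penalty parameters is 3-step Q-quadratic by Theorem 5.2. We do not know whether the logarithm in Theorem 5.1 is necessary when $n-m>1$. All results concern a fixed barrier parameter, and we make no claim about the outer iteration $\mu\to0$.
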